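\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\AAttC}{\mathsf{AAttC}}
\newcommand{\OV}{\mathsf{OV}}
\newcommand{\OVH}{\mathsf{OVH}}
\newcommand{\SETH}{\mathsf{SETH}}
\DeclareMathOperator{\Att}{Att}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{Hardness of Attention Follows from One Finite Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention takes matrices $Q,K,V\in[-B,B]^{n\times d}$ and returns
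$\diag(A\mathbf 1_n)^{-1}AV$, where $A=\exp(QK^\top/d)$ entry-wise. For
$d=O(\log n)$ and error $1/\poly(n)$, Alman and Song proved that its complexity
jumps from almost linear to conditionally quadratic at $B=\Theta(\sqrt{\log n})$.

We give short, elementary proofs of both sides.
\begin{itemize}
\item For the lower bound, we map Orthogonal Vectors deterministically to a
single, explicit attention instance. The output for a vector is exactly $0$ if it
has no orthogonal partner, and at least $1/\poly(n)$ otherwise. The reason is that
a $d$-th finite difference annihilates polynomials of degree less than $d$.
\item For the upper bound, we run their algorithm with the Taylor polynomial of
$e^x$, and bound the normalization error in one line.
\end{itemize}
The reduction needs no hardness of approximation and never recovers the softmax
denominators.
\end{abstract}

\section{Introduction}

Language models based on the Transformer \cite{vsp17} compare each of their $n$
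input tokens with every other one. This operation, called attention, costs about
$n^2$ steps when done directly, although its input and output are far smaller. We
study the formulation of Alman and Song \cite{as23}.

\begin{definition}[Approximate attention, $\AAttC(n,d,B,\epsilon_a)$]
For $Q,K,V\in\R^{n\times d}$, let
\[
A_{i,j}:=\exp(\langle Q_i,K_j\rangle/d),\qquad D:=\diag(A\mathbf 1_n),\qquad
\Att(Q,K,V):=D^{-1}AV .
\]
The rows $Q_i,K_j,V_j$ are the queries, keys and values. An instance of
$\AAttC(n,d,B,\epsilon_a)$ consists of $Q,K,V\in[-B,B]^{n\times d}$. A solution is
any matrix $T$ within $\epsilon_a$ of $\Att(Q,K,V)$ in every entry.
\end{definition}

The main theorem of \cite{as23} is that this problem is hard once $B$ has order
$\sqrt{\log n}$. Its proof rests on Rubinstein's theorem on approximate nearest
neighbors \cite{r18}, and so on distributed PCPs and algebraic geometry codes. Most
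of the remaining work goes into controlling $D$. This suggests two questions.
\begin{itemize}
\item {\bf Q1.} Can a textbook identity take the place of Rubinstein's theorem?
\item {\bf Q2.} Can the reduction ignore the normalization?
\end{itemize}
One construction answers both in the affirmative.

\subsection{Our Results}

We reprove the two theorems of \cite{as23} in full. The lower bound is stated there
under the Strong Exponential Time Hypothesis ($\SETH$). We need only the Orthogonal
Vectors Hypothesis ($\OVH$), which $\SETH$ implies.

\begin{theorem}[Lower bound, informal version of Theorem~\ref{thm:lower}]
\label{thm:lower_informal}
Assume $\SETH$, or just $\OVH$. For each $q>0$ there are $C,C_a,C_b>0$ for which
$\AAttC(n,C\log n,C_b\sqrt{\log n},n^{-C_a})$ has no $O(n^{2-q})$ time algorithm.
\end{theorem}

\begin{theorem}[Upper bound, informal version of Theorem~\ref{thm:upper}]
\label{thm:upper_informal}
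Time $n^{1+o(1)}$ suffices for $\AAttC(n,O(\log n),o(\sqrt{\log n}),1/\poly(n))$.
\end{theorem}

Our contribution is the proof of Theorem~\ref{thm:lower_informal}. It also shows
that $C_b$ can be any prescribed positive constant (Remark~\ref{rem:small}). For
Theorem~\ref{thm:upper_informal}, the method is that of \cite{as23} and we only
shorten the analysis.

The choice of hypothesis matters. Recent preprints refute the Exponential Time
Hypothesis, and with it $\SETH$ (see \cite{o26,mbd26}), which makes statements
conditioned on $\SETH$ vacuous. We make no use of this. Our reduction is
unconditional, and to our knowledge $\OVH$ remains open. As noted in \cite{hc26},
the lower bounds of \cite{as23,ghs25} also hold under $\OVH$.

\medskip\noindent{\bf Related Work.}

Duman Keles, Wijewardena and Hegde \cite{kwh23} gave elementary reductions from
Orthogonal Vectors, with $d=\omega(\log n)$ and much larger entries. They also used
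Taylor polynomials to approximate attention. Haverbeck et al.\ \cite{hap26}
strengthened the lower bound of \cite{as23} to constant error, again through
Rubinstein's theorem. Our method does not give that strengthening.

The closest result is due to Gupta, Huang, Saha, Xu and Ye
\cite[Theorem 5.7]{ghs25}. They obtain hardness from Orthogonal Vectors for
$d=\Theta(\log n)$, inverse polynomial error, and entry bound $\ln 2$ when scores
are not divided by $d$. After rescaling, this is the regime of
Theorem~\ref{thm:lower_informal}. The constant $\ln 2$ points to a parity argument,
since $2^{\langle a,b\rangle}$ is odd just for orthogonal pairs. (This is our
reading of their statement; we have not checked it against their proof.) Such an
argument has to recover integer row sums exactly from approximate, normalized
outputs, and then pass from parity to existence, for example by random subsampling.
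Our proof has neither step.

The closest technique comes from kernel density estimation. Alman, Chu, Schild and
Song \cite{acss20} and Alman and Guan \cite{ag24} evaluate kernel sums at several
scales, and solve a linear system to count the pairs at each distance. The latter
paper bounds the inverse of the system using Schur polynomials, and obtains a
tradeoff between scale and error like that of Remark~\ref{rem:small}. The idea of
combining scales belongs to these works. Interpolation between scales is also used,
for algorithms, by Huang and Chen \cite{hc26}. What we add is that the one linear
combination needed is a finite difference, and that placing it in $V$ disposes of
the linear system, the repeated calls and the normalization together.

\subsection{Technique Overview}

Let $t=\langle a,b\rangle$ for $a,b\in\{0,1\}^d$. We wish to detect $t=0$. Attention
can give the pair the weight $x^{-t}$ using entries of size $\sqrt{d\ln x}$. For one
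orthogonal pair to outweigh $n$ others we would need $x\approx n$, whereas we can
afford only $x=O(1)$. This is why \cite{as23} starts from a problem with a gap.

We make the other pairs cancel. Include $d+1$ copies of each key, with bases
$x_k=1+k/d$ for $k=0,\dots,d$. As a polynomial in $k$, the quantity $x_k^{d-t}$ has
degree $d$ when $t=0$ and smaller degree otherwise. Its $d$-th finite difference is
therefore nonzero exactly when $t=0$. With suitable values, the product $AV$ computes
this difference. Dividing by $D$ leaves a zero unchanged, and shrinks a positive
number by a factor of at most $n$.

\medskip\noindent{\bf Roadmap.}

Section~\ref{sec:prelim} records two elementary facts. Section~\ref{sec:alg} treats
the algorithm and Section~\ref{sec:hard} the lower bound; they can be read
independently. Section~\ref{sec:concl} ends with a question.

\section{Preliminaries}\label{sec:prelim}

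Let $[n]=\{1,\dots,n\}$, let $\mathbf 1_n$ be the all-ones vector, and let $\log$
have base $2$. As in \cite{as23}, arithmetic on reals has unit cost. The reduction
also works with $O(\log n)$-bit numbers (Remark~\ref{rem:bits}).

Keeping one term of the series for $e^s$ shows that, for every integer $s\ge1$,
\begin{equation}\label{eq:factorial}
s!\ge (s/e)^s .
\end{equation}

\begin{fact}[Finite differences]\label{fact:diff}
Let $f$ be a polynomial of degree at most $d$, whose coefficient in degree $d$ is
$\lambda$ (possibly $0$). Then
\[
\sum_{k=0}^d(-1)^{d-k}\binom dk f(k)=d!\,\lambda .
\]
\end{fact}
\begin{proof}
Put $\Delta f(y):=f(y+1)-f(y)$. By the binomial theorem, the sum is
$(\Delta^df)(0)$. The operator $\Delta$ kills constants and sends $y^s$ to
$sy^{s-1}$ plus lower terms, so $\Delta^df=d!\,\lambda$.
\end{proof}

\section{Attention Algorithm}\label{sec:alg}

Following \cite{as23}, we replace the exponential by a polynomial so that $A$ becomes
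a matrix of low rank. The optimal polynomials of \cite{aa22} used there are not
needed.

\begin{theorem}[Formal version of Theorem~\ref{thm:upper_informal}]\label{thm:upper}
If $d=O(\log n)$, $B=o(\sqrt{\log n})$ and $\epsilon_a\ge n^{-O(1)}$, then a
deterministic algorithm solves $\AAttC(n,d,B,\epsilon_a)$ in time $n^{1+o(1)}$.
\end{theorem}
\begin{proof}
We may assume that $B\ge1$ and that $n$ is large. Set
\[
h:=\frac{\ln n}{B^2}\to\infty,\qquad
g:=\Big\lceil\frac{\ln n}{\sqrt{\ln h}}\Big\rceil=o(\log n),\qquad
\wt A_{i,j}:=\sum_{s<g}\frac{(\langle Q_i,K_j\rangle/d)^s}{s!}.
\]
The algorithm returns $T:=\diag(\wt A\mathbf 1_n)^{-1}\wt AV$.

{\bf Running time.} In multi-index notation, the multinomial theorem gives
\[
\wt A_{i,j}=\sum_{\alpha\in\mathbb Z_{\ge0}^d,\ |\alpha|<g}
\frac{Q_i^\alpha}{\alpha!\,d^{|\alpha|}}\cdot K_j^\alpha .
\]
So $\wt A=U_1U_2^\top$ for explicit $n\times r$ matrices $U_1,U_2$. Here
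$r\le\binom{d+g}{g}\le(e(1+d/g))^g=n^{o(1)}$, because $d=O(\log n)$ and
$g=o(\log n)$. Building them and evaluating $U_1(U_2^\top V)$ and
$U_1(U_2^\top\mathbf 1_n)$ takes time $O(nr(g+d))=n^{1+o(1)}$.

{\bf Error.} For all $i,j$,
\[
\frac{|\wt A_{i,j}-A_{i,j}|}{A_{i,j}}
\le e^{2B^2}\frac{B^{2g}}{g!}
\le e^{2B^2}h^{-g/2}
\le n^{2/h-\sqrt{\ln h}/2}=:\eta,
\]
where the first step is Taylor's theorem on $[-B^2,B^2]$, the second uses
Eq.~\eqref{eq:factorial} and $g/(eB^2)\ge h/(e\sqrt{\ln h})\ge\sqrt h$, and the third
uses the definitions of $g$ and $h$. Note that $\eta=n^{-\omega(1)}$. The exact entry
$y:=\Att(Q,K,V)_{i,l}$ satisfies $|y|\le B$ and $\sum_jA_{i,j}(V_{j,l}-y)=0$. Hence
\[
|T_{i,l}-y|
=\frac{\big|\sum_j(\wt A_{i,j}-A_{i,j})(V_{j,l}-y)\big|}{\sum_j\wt A_{i,j}}
\le\frac{2B\eta}{1-\eta}\le\epsilon_a. \qedhere
\]
\end{proof}

\section{Hardness}\label{sec:hard}

Section~\ref{sec:hyp} recalls the hypotheses, and Section~\ref{sec:result} contains
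the whole reduction. Section~\ref{sec:remarks} comments on its parameters.

\subsection{Fine-Grained Hypotheses}\label{sec:hyp}

In this section, algorithms may be randomized with bounded error.

\begin{hypothesis}[$\SETH$ \cite{ip01}]
There is no $\epsilon>0$ such that, for every $k\ge3$, $k$-SAT on $N$ variables has
an $O(2^{(1-\epsilon)N})$ time algorithm.
\end{hypothesis}

\begin{definition}[Orthogonal Vectors, $\OV(m,d)$]
Given $a_1,\dots,a_m,b_1,\dots,b_m\in\{0,1\}^d$, decide whether
$\langle a_i,b_j\rangle=0$ for some $i,j\in[m]$.
\end{definition}

\begin{hypothesis}[$\OVH$]
For each $q>0$ there is an integer $c\ge2$ for which
$\OV(m,\lceil c\log m\rceil)$ has no $O(m^{2-q})$ time algorithm.
\end{hypothesis}

The next lemma is the standard split-and-list reduction, applied after
sparsification. It is the only result we quote, and it serves only to pass from one
hypothesis to the other.

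\begin{lemma}[\cite{w05,ipz01}]\label{lem:seth}
$\SETH$ implies $\OVH$.
\end{lemma}

\subsection{Hardness Result}\label{sec:result}

\begin{theorem}[Main result, formal version of Theorem~\ref{thm:lower_informal}]
\label{thm:lower}
Assume $\SETH$ or $\OVH$. For each $q>0$ there are constants $C,C_a>0$ and $C_b>1$
for which no algorithm solves
$\AAttC(n,\,d=C\log n,\,B=C_b\sqrt{\log n},\,\epsilon_a=n^{-C_a})$ in time
$O(n^{2-q})$.
\end{theorem}
\begin{proof}
We may assume $q<1$ and, by Lemma~\ref{lem:seth}, that $\OVH$ holds. Let $c$ be the
constant it gives for $q/2$. Take
\[
C:=c,\qquad C_b:=\sqrt c,\qquad C_a:=4c+2,
\]
and suppose that there is an algorithm as in the statement.

Given an instance of $\OV(m,\lceil c\log m\rceil)$ with $m\ge2$, let $n$ be the least
power of two with $n\ge m(c\log n+1)$. Then $4\le n=O(m\log m)$. Pad the vectors with
zeros to dimension $d:=c\log n$. Now $B=\sqrt d$, and $\epsilon_a\le\gamma/4$ for
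$\gamma:=16^{-d}/n$.

Run the algorithm on the matrices of Lemma~\ref{lem:reduction} below. An orthogonal
pair exists if and only if its output has $T_{i,1}>\gamma/2$ for some $i\in[m]$. The
total time is $O(nd+n^{2-q})=O(m^{2-q/2})$, contrary to the choice of $c$.
\end{proof}

\begin{lemma}\label{lem:reduction}
Given $a_1,\dots,a_m,b_1,\dots,b_m\in\{0,1\}^d$ and $n\ge m(d+1)$, one can write down
in time $O(nd)$ matrices $Q,K,V\in[-\sqrt d,\sqrt d]^{n\times d}$ with the following
property. For each $i\in[m]$, the entry $\Att(Q,K,V)_{i,1}$ is at least $16^{-d}/n$ if
$a_i$ is orthogonal to some $b_j$, and is $0$ otherwise.
\end{lemma}
\begin{proof}
For $k=0,\dots,d$, let
\[
x_k:=1+\frac kd\in[1,2],\qquad
w_k:=(-1)^{d-k}\binom dk\Big(\frac{x_k}{4}\Big)^d\in[-1,1].
\]
Label $m(d+1)$ of the rows of $K$ and $V$ by the pairs
$(j,k)\in[m]\times\{0,\dots,d\}$. For these pairs and for $i\in[m]$, set
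\[
Q_i:=\sqrt d\;a_i,\qquad
K_{(j,k)}:=-\sqrt d\,\ln(x_k)\,b_j,\qquad
V_{(j,k)}:=w_k\mathbf 1_d .
\]
All other rows are zero. Every entry lies in $[-\sqrt d,\sqrt d]$.

Fix $i,j\in[m]$ and let $t:=\langle a_i,b_j\rangle\in\{0,\dots,d\}$. Then
$A_{i,(j,k)}=x_k^{-t}$, so the copies of $b_j$ together contribute to $(AV)_{i,1}$ the
amount
\begin{equation}\label{eq:cancel}
\sum_{k=0}^d w_kx_k^{-t}
=4^{-d}\sum_{k=0}^d(-1)^{d-k}\binom dk\Big(1+\frac kd\Big)^{d-t}
=\begin{cases} d!/(4d)^d&\text{if }t=0,\\ 0&\text{if }t\ge1,\end{cases}
\end{equation}
where the second step is Fact~\ref{fact:diff} for $f(y)=(1+y/d)^{d-t}$.

Thus $(AV)_{i,1}=0$ if $a_i$ has no orthogonal partner. Otherwise
$(AV)_{i,1}\ge(4e)^{-d}\ge16^{-d}$, by Eq.~\eqref{eq:factorial}. Finally, $Q\ge0$ and
$K\le0$ entry-wise, so all entries of $A$ lie in $(0,1]$ and $0<D_{i,i}\le n$.
\end{proof}

\subsection{Precision and Entry Size}\label{sec:remarks}

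\begin{remark}[Finite precision]\label{rem:bits}
Exact logarithms and square roots are unnecessary. Round each entry of $Q,K,V$ toward
zero with error at most $\rho\le1/(4B)$. Each score $\langle Q_i,K_j\rangle/d$ moves
by at most $2B\rho$, so each entry of $D^{-1}A$ changes by a factor between
$e^{-4B\rho}$ and $e^{4B\rho}$. The values lie in $[-1,1]$, so each output moves by at
most $e^{4B\rho}-1+\rho\le9B\rho$. For $\rho=\gamma/(40B)$ this is less than
$\gamma/4$, and the test in Theorem~\ref{thm:lower} remains correct. Hence
$O(\log n)$ bits per entry suffice. There are only $O(d)$ distinct entries, and they
can be computed to this precision in time $\poly(\log n)$.
\end{remark}

\begin{remark}[Any constant $C_b>0$]\label{rem:small}
Given $C_b>0$, let $\delta:=\min\{1,C_b^2/c\}$. In Lemma~\ref{lem:reduction}, use
\[
x_k:=1+\delta k/d,\qquad Q_i:=\sqrt{\delta d}\;a_i,\qquad
K_{(j,k)}:=-\sqrt{d/\delta}\,\ln(x_k)\,b_j,
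\]
with the same formula for $w_k$. Since $\ln x_k\le\delta$, for large $n$ all entries
have magnitude at most $\sqrt{\delta d}\le C_b\sqrt{\log n}$. The right side of
Eq.~\eqref{eq:cancel} is multiplied by $\delta^d$, so we may take
$\gamma=(\delta/16)^d/n$. Theorem~\ref{thm:lower} therefore holds for this $C_b$, with
$C_a=c\log(16/\delta)+2$.
\end{remark}

\section{Conclusion}\label{sec:concl}

Both sides of the threshold $B=\Theta(\sqrt{\log n})$ follow from elementary facts
about polynomials: Taylor's theorem below it, and a finite difference at it. The
cancellation in our reduction leaves a signal of size $1/\poly(n)$, which is what the
theorem of Alman and Song allows. We do not know whether the constant-error hardness
of \cite{hap26} has an equally elementary proof.

\end{document}
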